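# Vieta's formulas for hyperbolic matrix polynomials and the spectra of modified saddle point preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank changes to the weight matrix of an augmented block diagonal preconditioner are known to obey interlacing inequalities. We ask which spectra of the preconditioned saddle point matrix actually occur. If the saddle point matrix is fixed, with positive definite leading block, and the weight matrix is only required to keep the preconditioner positive definite, the answer is given by Horn's inequalities. If a fixed set of constraint rows is omitted from the augmentation and the leading block varies under the same requirement, the answer is an interlacing law between the positive and negative eigenvalues. Both results follow from a theorem on monic hyperbolic matrix polynomials of any degree with prescribed eigenvalues. Up to sign, the second-highest coefficient has exactly the possible spectra of a sum of symmetric matrices, one for each group of eigenvalues, and the value at a real point has exactly those of a corresponding product. When both the omitted rows and the spectrum of the dual Schur complement are prescribed, we determine the attainable lists of positive eigenvalues, the range of each negative eigenvalue and, for one omitted row, all attainable spectra.

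**Key words.** saddle point systems, preconditioners, hyperbolic matrix polynomials, inverse eigenvalue problems, Horn's inequalities

**AMS subject classifications.** 65F08, 15A22, 15A29, 15A42

## 1. Introduction.

Let

$$
\mathbf H=\begin{bmatrix}\mathbf F&\mathbf A^T\\ \mathbf A&0\end{bmatrix},\qquad
\mathbf K=\begin{bmatrix}\mathbf F+\mathbf A^T\mathbf V\mathbf A&0\\0&\beta^{-1}\mathbf I\end{bmatrix}
\tag{1.1}
$$

be a real saddle point matrix and a preconditioner for it. Here $\mathbf F$ and $\mathbf V$ are symmetric, $\mathbf A$ is $m\times n$ of rank $m<n$, and $\beta>0$. We always require $\mathbf K\succ0$, so that MINRES can be applied; see [2] for background. A general positive definite (2,2) block of $\mathbf K$ reduces to this form after a change of basis in the constraints.

When $\mathbf F\succ0$, let $\gamma_1\ge\dots\ge\gamma_m$ be the eigenvalues of the dual Schur complement $\mathbf M=\mathbf A\mathbf F^{-1}\mathbf A^T$. For the standard choice $\mathbf V=\beta\mathbf I$, the eigenvalues of $\mathbf K^{-1}\mathbf H$ are $1$ and the numbers $-\phi_j$, where

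$$
\phi_j=\frac{\beta\gamma_j}{1+\beta\gamma_j}.
$$

Greif and Overton [8] proposed making products with $\mathbf K$ cheaper by using a positive semidefinite weight matrix of the form

$$
\mathbf V=\beta\mathbf I-\mathbf Y^T\mathbf Y,\qquad \operatorname{rank}\mathbf Y=k.
\tag{1.2}
$$

In their main case $\mathbf V$ is diagonal, with $k$ zeros and $s=m-k$ entries equal to $\beta$. We then say that $\mathbf V$ *omits $k$ rows*. They showed [8, Theorem 3.2] that for large $\beta$, $k$ eigenvalues move above $1$, another $k$ move below $-1$, and the other $s$ negative eigenvalues interlace with the $-\phi_j$. Their proof goes through a hyperbolic quadratic eigenvalue problem.

For principal submatrices of a symmetric matrix, interlacing is the only restriction on the eigenvalues [4]. Our question is what the corresponding complete statement is here: *which spectra can these preconditioners produce?* Interlacing turns out to be far from sufficient. The reciprocal moduli of the negative eigenvalues move as they would under an ordinary symmetric perturbation of rank $k$, and the eigenvalues above $1$ determine the eigenvalues of that perturbation. When rows are omitted, the eigenvalues above $1$ also interlace with the negative ones after the reflection $\nu\mapsto1-\nu$. Each statement has a converse, provided that $\mathbf V$ in the first and $\mathbf F$ in the second may be indefinite.

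The underlying result, Theorem 3.4, extends Vieta's formulas for the sum and product of roots to hyperbolic matrix polynomials. Such polynomials have linear factors [18], but the factors are in general not symmetric, so eigenvalue inequalities for symmetric matrices do not apply to them. For quadratics, the known theory includes Duffin's minimax principle [3], Veselić's interlacing theorem [20], and the Wielandt–Lidskii principles of Liang and Li [17]. These give necessary conditions. Lancaster and Prells [15] construct quadratics from spectral data. Gurvits and Rodman [9] represent the roots of certain real-rooted combinations of matrix polynomials as eigenvalues of symmetric matrices.

The closest complete results concern block matrices. Li and Poon [16] describe the eigenvalues of complementary diagonal blocks by Horn's inequalities. After linearization, this gives a criterion of order $2m$ for the situation of our sum formula in degree two. Singular values of an off-diagonal block are treated in [5], with the diagonal blocks unrestricted. We have not found the product formula, or the sum formula in higher degree, in the literature.

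Section 2 derives the quadratic eigenvalue problem, and Section 3 proves the two formulas. Section 4 describes the attainable spectra, and Section 5 gives applications.

A *list* is a finite multiset of real numbers. Operations on lists act entrywise, and $\operatorname{eig}X$ is the list of eigenvalues of $X$. The list $\gamma$ and the lists $p,q$ below are indexed in descending order.

## 2. Reduction to a quadratic eigenvalue problem.

If $\mathbf K\succ0$, then $\mathbf F$ is positive definite on $\operatorname{null}(\mathbf A)$. Let the columns of $\mathbf Z$ be a basis of this space. There is then a matrix $\mathbf R$ with $\mathbf A\mathbf R=\mathbf I$ and $\mathbf Z^T\mathbf F\mathbf R=0$. Set

$$
\mathbf N=\beta^{-1}\mathbf R^T\mathbf F\mathbf R .
$$

For given $\mathbf A$, every symmetric $\mathbf N$ arises from some $\mathbf F$. We have $\mathbf F\succ0$ if and only if $\mathbf N\succ0$. In that case $\mathbf R=\mathbf F^{-1}\mathbf A^T\mathbf M^{-1}$ and $\mathbf N=(\beta\mathbf M)^{-1}$. The next lemma restates the reduction of [8] in the reciprocal variable.

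LEMMA 2.1. *Let $\mathbf F$ be positive definite on $\operatorname{null}(\mathbf A)$, and define*

$$
L(\lambda)=\lambda^2\mathbf I+\lambda\mathbf N-(\mathbf N+\mathbf V/\beta).
\tag{2.1}
$$

*Then $\mathbf K\succ0$ if and only if $L(0)\prec0$. In this case $\det L$ has $m$ positive and $m$ negative zeros. Their reciprocals, together with $n-m$ ones, are the eigenvalues of $\mathbf K^{-1}\mathbf H$.*

*Proof.* In the basis $[\mathbf Z\ \ \mathbf R]$, the form $\mathbf F$ becomes $\operatorname{diag}(\mathbf Z^T\mathbf F\mathbf Z,\beta\mathbf N)$ and $\mathbf A$ becomes $[0\ \ \mathbf I]$. This proves the first claim. Eliminating the (2,2) block shows that $\det(\lambda\mathbf H-\mathbf K)$ is a nonzero multiple of $(\lambda-1)^{n-m}\det L(\lambda)$.

If $L(0)\prec0$, all $m$ eigenvalues of the matrix $L(t)$ change sign on each half-line. The order of a zero of $\det L$ is at least the nullity of $L$ there, so each half-line contains $m$ of the $2m$ zeros. ∎

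We write these $2m$ eigenvalues of $\mathbf K^{-1}\mathbf H$ as $p_j$ and $-q_j$, where

$$
p_1\ge\dots\ge p_m>0,\qquad q_1\ge\dots\ge q_m>0,
$$

and call $(p,q)$ the *spectrum*. The saddle point matrix determines the linear coefficient of $L$, while the modification determines $L(1)=\mathbf I-\mathbf V/\beta$.

## 3. Vieta's formulas for hyperbolic matrix polynomials.

Let $d\ge2$, and let

$$
P(\lambda)=\lambda^dI+\lambda^{d-1}P_{d-1}+\dots+P_0
$$

have real symmetric $m\times m$ coefficients. It is *hyperbolic* if there are points $\sigma_1<\dots<\sigma_{d-1}$ with $(-1)^{d-i}P(\sigma_i)\succ0$; see [18] for equivalent definitions.

By the counting argument of Lemma 2.1, each of the $d$ intervals cut out by these points contains exactly $m$ eigenvalues of $P$, that is, zeros of $\det P$. We call the resulting lists the *groups* of $P$. They are *separated*, meaning that their convex hulls are pairwise disjoint. Outside these hulls $P(t)$ is definite. Hence, for each unit vector $x$, the scalar polynomial $x^TP(\lambda)x$ has one root in each hull.

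We say that $P$ *realizes* the data $(a^1,\dots,a^d;c)$ if it is hyperbolic, its groups in some order are $a^1,\dots,a^d$, and $\operatorname{eig}P_0=c$. Computing $\det P_0$ gives

$$
\prod_{l=1}^m c_l=\prod_{i=1}^d\prod_{l=1}^m(-a^i_l).
\tag{3.1}
$$

We will show that realizability is unchanged when the groups are rescaled independently, and then pull the groups far apart. The observation that critical points of an eigenvalue map are reducible goes back to Horn [10]. A different deformation is used for matrix products in [1], and the splitting of widely separated groups into linear pencils is familiar from tropical scaling [7]. Three lemmas are needed.

LEMMA 3.1. *If the groups of a sequence of hyperbolic polynomials converge to separated lists, then a subsequence converges to a hyperbolic polynomial with those groups.*

*Proof.* The roots of $x^TP(\lambda)x$ are bounded uniformly over the sequence and over unit vectors $x$. The symmetric coefficients are therefore bounded. A limit polynomial has the required eigenvalues. At points between the limiting hulls it is nonsingular and semidefinite of the required sign, hence definite. ∎

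Call data *simple* if each of the $d+1$ lists has distinct nonzero entries. Call $P$ *irreducible* if its coefficients have no common invariant subspace other than $0$ and $\mathbb R^m$.

LEMMA 3.2. *If an irreducible polynomial realizes simple data, then all sufficiently close data satisfying (3.1) are realizable.*

*Proof.* Near this polynomial, its eigenvalues $\lambda_1,\dots,\lambda_{dm}$ and the numbers $c_1,\dots,c_m$ are smooth functions of the coefficients. They take values in the hypersurface (3.1), which is smooth at simple data. By the submersion theorem, it suffices to show that the linear relations among their differentials form a space of dimension at most one.

Let $R_j\neq0$ be the residue of $P^{-1}$ at $\lambda_j$. It is symmetric, and $P(\lambda_j)R_j=R_jP(\lambda_j)=0$. Jacobi's formula for the derivative of a determinant gives

$$
\delta\lambda_j=-\operatorname{tr}\big(R_j\,\delta P(\lambda_j)\big).
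$$

Suppose that $\sum_ju_j\,\delta\lambda_j/\lambda_j=\sum_lv_l\,\delta c_l$ for all symmetric variations of the coefficients. Varying $P_i$ alone, with $i\ge1$, leaves $c$ fixed. Therefore

$$
\sum_ju_j\lambda_j^{i-1}R_j=0,\qquad i=1,\dots,d-1.
$$

It follows that, as $\lambda\to\infty$,

$$
G(\lambda):=\sum_j\frac{u_jR_j}{\lambda-\lambda_j}=\lambda^{-d}S+O(\lambda^{-d-1})
$$

for a symmetric matrix $S$. The rational functions $PG$ and $GP$ have no poles and tend to $S$, so both equal $S$. Thus $SP=PGP=PS$, and the eigenspaces of $S$ are invariant under all the coefficients.

Irreducibility gives $S=uI$ for a scalar $u$. Then $G=uP^{-1}$, so every $u_j$ equals $u$. The differentials $\delta c_l$ are independent, so $u$ also determines the $v_l$. ∎

LEMMA 3.3. *Let $\tau_1,\dots,\tau_d$ be positive continuous functions of $\theta$ on a compact interval, such that the lists $\tau_i(\theta)a^i$ are separated for every $\theta$. If*

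$$
D(\theta)=(\tau_1a^1,\dots,\tau_da^d;\ \tau_1\cdots\tau_d\,c)
$$

*is realizable for one $\theta$, then it is realizable for all $\theta$.*

*Proof.* Call simple data *generic* if they satisfy no relation

$$
\prod_{l\in I_0}c_l=\prod_{i=1}^d\prod_{l\in I_i}(-a_l^i),\qquad 0<|I_0|=\dots=|I_d|<m.
\tag{3.2}
$$

The scaling preserves both genericity and (3.1). Every polynomial realizing generic data is irreducible. Indeed, its restriction to a proper nonzero invariant subspace would be hyperbolic with the same points $\sigma_i$, and (3.1) for that restriction would be a relation (3.2). For generic data, the set of $\theta$ at which $D(\theta)$ is realizable is thus open by Lemma 3.2. It is closed by Lemma 3.1, and the claim follows in this case.

In general, let $P$ realize $D(\theta_0)$. Hyperbolicity is an open condition. Failure of simplicity is the vanishing of a polynomial in the coefficients, and diagonal examples show that this polynomial is not identically zero. So an arbitrarily small change of $P$ makes its data simple. A further small change of $P_1$, making all its entries nonzero in an eigenvector basis of $P_0$, makes $P$ irreducible.

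By Lemma 3.2, realizable data now fill an open piece of the hypersurface (3.1). In terms of the logarithms of the moduli, (3.1) is a hyperplane and each relation (3.2) confines the data to a different hyperplane. Generic data are therefore dense in this piece.

Hence $D(\theta_0)$ is a limit of realizable generic data. Sufficiently close approximations remain separated under all the scalings $\tau_i(\theta)/\tau_i(\theta_0)$. Apply the generic case to them and pass to the limit by Lemma 3.1. ∎

For a symmetric definite matrix $Y$ of sign $\epsilon$ and a symmetric matrix $Z$, put

$$
Y\circ Z=\epsilon\,(\epsilon Y)^{1/2}Z(\epsilon Y)^{1/2}.
$$

This matrix is symmetric and similar to $YZ$. Repeated products are evaluated from the right.

THEOREM 3.4. *Let $a^1,\dots,a^d$ be separated lists of length $m$. Let $P$ range over the monic hyperbolic polynomials with these groups, and let each $X_i$ range over the symmetric matrices with $\operatorname{eig}X_i=a^i$.*

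*(i) Fix $t\in\mathbb R$, and number the groups by nondecreasing distance of their hulls from $t$. Then*

$$
\{\operatorname{eig}P(t)\}=\big\{\operatorname{eig}\big((tI-X_d)\circ\dots\circ(tI-X_1)\big)\big\}.
$$

*(ii) We have*

$$
\{\operatorname{eig}(-P_{d-1})\}=\{\operatorname{eig}(X_1+\dots+X_d)\}.
$$

*Proof.* For (i), shift the variable so that $t=0$. By the numbering, for $i<j$,

$$
\min a^j>\max(0,\max a^i)\quad\text{or}\quad\max a^j<\min(0,\min a^i).
\tag{3.3}
$$

These conditions imply that the lists $\tau^{d-i}a^i$ are separated for all $0<\tau\le1$.

Call symmetric matrices $C_0,\dots,C_d$ a *chain* if $C_d=I$, the matrices $C_1,\dots,C_d$ are definite, and $\det(C_{i-1}+\xi C_i)$ has the zeros $a^i$ for each $i$. The formula

$$
C_{i-1}=(-X_d)\circ\dots\circ(-X_i)
$$

defines a chain, because the pair $(C_{i-1},C_i)$ is obtained from $(-X_i,I)$ by one congruence and possibly a change of sign. Conversely, given a chain, the same formula defines $X_d,\dots,X_1$ in turn. We must therefore show that $(a^1,\dots,a^d;c)$ is realizable if and only if $c=\operatorname{eig}C_0$ for some chain.

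Put $e_i=\sum_{j=i+1}^d(d-j)$, and consider

$$
P^\tau(\lambda)=\sum_{j=0}^d\tau^{e_j}\lambda^jC_j.
\tag{3.4}
$$

After the substitution $\lambda=\tau^{d-i}\xi$, the exponent of $\tau$ in term $j$ exceeds that in term $j-1$ by $j-i$. Hence, with $f_i=e_i+i(d-i)$,

$$
\tau^{-f_i}P^\tau(\tau^{d-i}\xi)\longrightarrow\xi^{i-1}(C_{i-1}+\xi C_i)\qquad(\tau\to0).
\tag{3.5}
$$

This also holds if the coefficients in (3.4) depend on $\tau$ and converge to the $C_j$.

Suppose first that the data are realizable. By Lemma 3.3, for each $\tau\in(0,1]$ there is a hyperbolic polynomial with groups $\tau^{d-i}a^i$ whose constant term has eigenvalues $\tau^{e_0}c$. Write it as in (3.4), with coefficients $C_j(\tau)$. For a unit vector $x$ we have $x^TP^\tau(\lambda)x=\prod_j(\lambda-\tau^{d-j}r_j)$, with $r_j$ in the hull of $a^j$. Thus, uniformly in $x$,

$$
x^TC_i(\tau)x=\prod_{j>i}(-r_j)+O(\tau).
$$

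Along a subsequence the $C_i(\tau)$ converge to matrices $C_i$. These are definite for $i\ge1$, and $\operatorname{eig}C_0=c$. The determinant of the left side of (3.5) is

$$
\prod_{l=1}^m\Big(\prod_{j\le i}(\xi-\tau^{i-j}a^j_l)\prod_{j>i}(\tau^{j-i}\xi-a_l^j)\Big).
$$

It tends to a nonzero multiple of $\xi^{m(i-1)}\prod_l(\xi-a^i_l)$. So the $C_i$ form a chain.

Conversely, take a chain with $\operatorname{eig}C_0=c$, and define $P^\tau$ by (3.4). Choose closed intervals $J_i$ that contain $a^i$ in their interiors and still satisfy (3.3). The right side of (3.5) is definite, with opposite signs, at the two ends of $J_i$. For small $\tau$, the same holds for $P^\tau$ at the ends of each of the disjoint intervals $\tau^{d-i}J_i$. Each of these intervals therefore contains exactly $m$ eigenvalues, and $P^\tau$ is hyperbolic.

Write its groups as $\tau^{d-i}a^i(\tau)$, with $a^i(\tau)$ in $J_i$. Taking determinants in (3.5) and using Hurwitz's theorem gives $a^i(\tau)\to a^i$. By Lemma 3.3, with the scalings $\theta^{d-i}$ for $\tau\le\theta\le1$, the data $(a^1(\tau),\dots,a^d(\tau);c)$ are realizable. Lemma 3.1 completes the proof of (i).

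For (ii), note that both families are compact. As $t\to+\infty$ we have, uniformly over them,

$$
\begin{aligned}
tI-t^{1-d}P(t)&=-P_{d-1}+O(1/t),\\
tI-t^{1-d}\,(tI-X_d)\circ\dots\circ(tI-X_1)&=X_1+\dots+X_d+O(1/t).
\end{aligned}
$$

By (i), the two compact sets in (ii) are within Hausdorff distance $O(1/t)$ of each other. They are therefore equal. ∎

For a given $P$, the matrices $X_i$ in (i) may depend on $t$. The theorem does not assert a symmetric factorization of $P$.

REMARK 3.5. The right side of (ii) is an explicit polytope, by the solution of Horn's problem [12, 14]. For two summands the result is as follows [6, Theorems 1 and 3]. Descending lists $a,b,c$ are the eigenvalues of real symmetric matrices $X$, $Y$ and $X+Y$ if and only if $\sum c_l=\sum a_l+\sum b_l$ and

$$
\sum_{l\in K}c_l\le\sum_{l\in I}a_l+\sum_{l\in J}b_l
\tag{3.6}
$$

for all triples $(I,J,K)$ in Horn's finite, recursively defined family. If $t$ lies outside all the hulls, then by [1, 13] the right side of (i) is given by the same conditions, applied to the lists $\log|t-a^i|$ and $\log|\operatorname{eig}P(t)|$.

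## 4. The attainable spectra of the preconditioned matrix.

The polynomial $L$ in (2.1) is hyperbolic, with groups $1/p$ and $-1/q$. By Theorem 3.4(i), $L(t)$ has the eigenvalues of a product $(tI-X_1)(tI-X_2)$ in which at least one factor is definite. This recovers the standard inertia counts. If $n_+$ denotes the number of positive eigenvalues, then for $x>0$,

$$
n_+\big(L(1/x)\big)=\#\{j:p_j>x\},\qquad n_+\big(L(-1/x)\big)=\#\{j:q_j>x\},
\tag{4.1}
$$

and the nullity of $L(1/x)$ is $\#\{j:p_j=x\}$. Taking $x=1$, we see that $\mathbf V$ has the form (1.2) if and only if

$$
p_j>1\quad(j\le k),\qquad p_j=1\quad(j>k).
\tag{4.2}
$$

We first fix the saddle point matrix and vary the modification.

THEOREM 4.1. *Fix $\mathbf F\succ0$, $\mathbf A$ and $\beta$. A pair $(p,q)$ of positive lists is the spectrum for some symmetric $\mathbf V$ with $\mathbf K\succ0$ if and only if there is a symmetric matrix $\Delta$ with*

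$$
\operatorname{eig}\Delta=1-1/p,\qquad\operatorname{eig}\big(\operatorname{diag}(1/\phi)-\Delta\big)=1/q.
\tag{4.3}
$$

*Equivalently, the lists $1/p$, $1/(\beta\gamma)$ and $1/q$, sorted and taken as $a$, $b$ and $c$, satisfy the trace equality and (3.6). Such a $\mathbf V$ has the form (1.2) exactly when (4.2) holds.*

*Proof.* Since $1/\phi=1+1/(\beta\gamma)$, condition (4.3) says that $-1/(\beta\gamma)$ is the eigenvalue list of a sum of symmetric matrices with eigenvalues $1/p$ and $-1/q$. Necessity thus follows from Theorem 3.4(ii).

Conversely, that theorem gives a hyperbolic quadratic $L$ with groups $1/p$ and $-1/q$ whose linear coefficient has eigenvalues $1/(\beta\gamma)$. After an orthogonal similarity this coefficient is $\mathbf N$. Define $\mathbf V$ by (2.1). Zero lies between the groups, so $L(0)\prec0$ and Lemma 2.1 applies. ∎

For a modification (1.2), $\Delta$ is positive semidefinite of rank $k$. Weyl's inequalities give

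$$
q_j\ge\phi_j\quad(j\le m),\qquad\phi_j\ge q_{j+k}\quad(j\le m-k).
\tag{4.4}
$$

These contain the interlacing inequalities of [8], now for every $\beta$ and every $\mathbf Y$ with $\mathbf K\succ0$. Lidskii's theorem [11, Section 4.3] gives more: the vector of displacements $1/\phi_j-1/q_j$ is majorized by

$$
(1-1/p_1,\ \dots,\ 1-1/p_k,\ 0,\ \dots,\ 0).
$$

In particular, each displacement is less than $1$, and the eigenvalues above $1$ determine their sum.

Next we fix the modification and vary the saddle point matrix.

THEOREM 4.2. *Fix $\mathbf A$, $\mathbf V$ and $\beta$. A pair $(p,q)$ of positive lists is the spectrum for some symmetric $\mathbf F$ with $\mathbf K\succ0$ if and only if there are symmetric matrices $X,Y$ with*

$$
\operatorname{eig}X=1-1/p,\qquad\operatorname{eig}Y=1+1/q,\qquad\operatorname{eig}(XY)=\operatorname{eig}(\mathbf I-\mathbf V/\beta).
\tag{4.5}
$$

*If $\mathbf V$ omits $k$ rows, this holds if and only if*

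$$
q_j\ \ge\ p_j-1\ \ge\ q_{j+s}\quad(j\le k),\qquad p_j=1\quad(j>k).
\tag{4.6}
$$

*Proof.* Necessity of (4.5) is Theorem 3.4(i) at $t=1$. Conversely, that theorem and an orthogonal similarity give a hyperbolic quadratic $L$ with the required groups and $L(1)=\mathbf I-\mathbf V/\beta$. Let $\mathbf N$ be its linear coefficient, and choose $\mathbf F$ accordingly. Then (2.1) holds and $L(0)\prec0$.

If $k$ rows are omitted, the last condition in (4.5) says that $\Pi=Y^{1/2}XY^{1/2}$ is an orthogonal projection of rank $k$. The eigenvalues of $X=Y^{-1/2}\Pi Y^{-1/2}$ are then $s$ zeros and the eigenvalues of the compression of $Y^{-1}$ to the range of $\Pi$. By Cauchy's interlacing theorem and its converse [4], the possible compressions are characterized by

$$
\frac{q_j}{1+q_j}\ \ge\ \frac{p_j-1}{p_j}\ \ge\ \frac{q_{j+s}}{1+q_{j+s}},\qquad j\le k.
$$

This is (4.6), because $x/(1+x)$ is increasing. ∎

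The matrix $\mathbf V$ produced by Theorem 4.1 need not be positive semidefinite, although (4.5) shows that it is when $p_1\le1+q_m$. Likewise, the matrix $\mathbf F$ produced by Theorem 4.2 need not be positive definite, although Theorem 3.4(ii) shows that it is when $q_1<p_m$. Under both sign conditions, as assumed in [8], the eigenvalues form pairs.

COROLLARY 4.3. *Fix $\mathbf A$ and $\beta$. A pair $(p,q)$ of positive lists is the spectrum for some $\mathbf F\succ0$ and some $\mathbf V\succeq0$ if and only if*

$$
q_j<p_j\le q_j+1,\qquad j=1,\dots,m.
$$

*Proof.* If $\mathbf N\succ0$, Theorem 3.4(ii) and the monotonicity of eigenvalues give $1/q_j>1/p_j$. If $\mathbf V\succeq0$, then (4.5) gives $X\preceq Y^{-1}$, and hence $p_j\le q_j+1$. For the converse take

$$
L(\lambda)=\operatorname{diag}\big((\lambda-1/p_j)(\lambda+1/q_j)\big).
$$

Its linear coefficient is positive definite, and $L(1)\preceq\mathbf I$. ∎

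We finish with the setting of [8, Theorem 3.2], where $\mathbf V$ and $\gamma$ are both prescribed. Define $\psi_j>0$ by $\psi_j(\psi_j+1)=\beta\gamma_j$.

THEOREM 4.4. *Fix $\mathbf A$ and $\beta$, let $\mathbf V$ omit $k\ge1$ rows, and let $\mathbf F$ range over the positive definite matrices for which $\operatorname{eig}\mathbf M=\gamma$.*

*(i) The attainable lists $p$ are exactly those with*

$$
\psi_j\ge p_j-1\ge\psi_{j+s}\quad(j\le k),\qquad p_j=1\quad(j>k).
$$

*(ii) The range of $q_j$ is $[\max(\phi_j,\psi_{j+s}),\ \psi_j]$ for $j\le k$, and $[\phi_j,\ \min(\phi_{j-k},\psi_j)]$ for $j>k$.*

*(iii) If $k=1$, a pair $(p,q)$ is attainable if and only if (4.2) and (4.4) hold and*

$$
\sum_j\Big(\frac1{\phi_j}-\frac1{q_j}\Big)=1-\frac1{p_1},\qquad
\sum_j\Big(\frac1{\phi_j^2}-\frac1{q_j^2}\Big)=1+\frac1{p_1^2}.
\tag{4.7}
$$

*Proof.* For $\mathbf V=0$ we have $p=1+\psi$ and $q=\psi$. Subtracting the positive semidefinite matrix $\mathbf V/\beta$ of rank $s$ lowers each count in (4.1) by an amount between $0$ and $s$. Together with (4.2) and (4.4), this proves all the bounds in (i) and (ii). For the converses we may let $\mathbf V/\beta$ be any orthogonal projection of rank $s$, since an orthogonal similarity restores the prescribed one.

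For (i), the case $s=0$ has just been treated. Otherwise, split the indices into residue classes modulo $s$ and take a direct sum over the classes. This reduces the problem to $s=1$. Put $\eta_i=1/(\beta\gamma_i)$ and $z_j=1/(p_j(p_j-1))$. By approximation and compactness, we may assume that the interlacing is strict:

$$
0<\eta_1<z_1<\eta_2<\dots<z_{m-1}<\eta_m.
$$

Take $\mathbf N=\operatorname{diag}(\eta)$ and $\mathbf V/\beta=uu^T$. Then $L(1/p_j)=(1-1/p_j)(z_j\mathbf I-\mathbf N)-uu^T$, so we need

$$
\sum_iu_i^2=1,\qquad\sum_i\frac{u_i^2}{z_j-\eta_i}=1-\frac1{p_j}\quad(j<m).
\tag{4.8}
$$

The number $w=1-1/p_j$ is the root in $(0,1)$ of $w+1/w=z_j+2$. It therefore equals $\int(z_j-x)^{-1}d\omega(x)$, where $\omega$ is the semicircle probability measure on $[-4,0]$. The functions

$$
\ell_i(x)=\prod_{l\ne i}\frac{x-\eta_l}{\eta_i-\eta_l}\ \prod_{j<m}\frac{\eta_i-z_j}{x-z_j}
$$

form the Lagrange basis, at the nodes $\eta_i$, of the space spanned by $1$ and the functions $(z_j-x)^{-1}$. By interlacing they are positive for $x\le0$. Hence $u_i^2=\int\ell_i\,d\omega$ solves (4.8).

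For (ii), take $\mathbf N=\operatorname{diag}(\eta)$ and $\mathbf V$ diagonal. Then $q$ consists of $\psi_i$ for the omitted indices and $\phi_i$ for the others. If $j\le k$, the upper endpoint is attained by omitting $1,\dots,k$, and the lower by keeping $j,\dots,j+s-1$. If $j>k$, the upper endpoint is attained by omitting $j-k+1,\dots,j$, and the lower by omitting $1,\dots,k$. The symmetric matrices with given eigenvalues form a connected set, so all intermediate values occur.

For (iii), the sum of the squared zeros of $\det L$ is $\operatorname{tr}\mathbf N^2+2\operatorname{tr}(\mathbf N+\mathbf V/\beta)$. For arbitrary $\mathbf V$ with $\mathbf K\succ0$ this gives

$$
\sum_j\big(\phi_j^{-2}-q_j^{-2}\big)+\sum_j\big(1-p_j^{-2}\big)=2\operatorname{tr}(\mathbf I-\mathbf V/\beta).
\tag{4.9}
$$

Necessity of (4.7) follows from (4.3) and (4.9). Conversely, interlacing and the trace equality are sufficient for a rank-one symmetric perturbation [11, Section 4.3], so (4.3) holds. Theorem 4.1 provides $\mathbf V$ such that $\mathbf I-\mathbf V/\beta$ is positive semidefinite of rank one. By (4.7) and (4.9) its trace is $1$, so it is a projection. ∎

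Part (ii) also shows how large $\beta$ must be in [8, Theorem 3.2]. Since $\phi_k<1$, the inequality $q_k>1$ holds throughout the family if and only if $\psi_m>1$. Thus $k$ eigenvalues are guaranteed to lie below $-1$ precisely when $\beta\gamma_m>2$.

## 5. Applications.

Consider first the central path of a semidefinite program, with centering parameter $\mu\downarrow0$. Let $r$ be the rank of the primal solution, and put $\rho=r(r+1)/2$. Under strict feasibility, strict complementarity and dual nondegeneracy, [8, Lemma 4.3] gives $\gamma_j=\Theta(\mu^{-1})$ for $j\le\rho$ and $\gamma_j=O(1)$ for $j>\rho$. The eigenvalues near $-1$ are studied in [8]. We can now estimate those that move away.

COROLLARY 5.1. *Under these assumptions, let $\beta=\mu^{-\alpha}$ with $\alpha\ge0$, and let $\mathbf V$ omit $m-s$ rows. For any choice of rows, $p_j$ and $q_j$ are $\Theta(\mu^{-(1+\alpha)/2})$ for $j\le\rho-s$, and $O(\mu^{-\alpha/2})$ for $j>\rho$. In particular, a bounded spectrum requires $s\ge\rho$.*

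*Proof.* Apply Theorem 4.4(i) to $p_j$, and then Corollary 4.3 to $q_j$. ∎

Theorem 3.4 also applies without a preconditioner. The bounds of Rusten and Winther [19] involve the extreme eigenvalues of $\mathbf F$ and the extreme singular values of $\mathbf A$. The next result gives all the restrictions imposed by $\mathbf A$ alone on a spectrum with the usual inertia.

COROLLARY 5.2. *Fix $\mathbf A$, and let $a$ and $b$ be positive lists of lengths $n$ and $m$. There is a symmetric $\mathbf F$ for which $\mathbf H$ has the eigenvalues $a$ and $-b$ if and only if*

$$
\operatorname{eig}(\mathbf A^T\mathbf A)=\operatorname{eig}(XY)
$$

*for some symmetric $n\times n$ matrices with $\operatorname{eig}X=a$ and $\operatorname{eig}Y=(b,0,\dots,0)$.*

*Proof.* Put $P(\lambda)=\lambda^2\mathbf I-\lambda\mathbf F-\mathbf A^T\mathbf A$, so that $\det P(\lambda)=\lambda^{n-m}\det(\lambda\mathbf I-\mathbf H)$. If $\mathbf H$ has $n$ positive eigenvalues, then $\mathbf F$ is positive definite on $\operatorname{null}(\mathbf A)$, and hence $P(\sigma)\prec0$ for all small $\sigma>0$. So $P$ is hyperbolic with groups $a$ and $(-b,0,\dots,0)$, and Theorem 3.4(i) at $t=0$ gives the condition.

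Conversely, that theorem supplies a polynomial with these groups whose constant term is orthogonally similar to $-\mathbf A^T\mathbf A$. Apply the similarity and take $\mathbf F=-P_1$. ∎

## 6. Conclusions and future work.

For a monic hyperbolic matrix polynomial with given eigenvalues, the possible spectra of the second-highest coefficient and of the value at a real point are those suggested by Vieta's formulas. This determines the spectra produced by the preconditioners (1.1) when either $\mathbf F$ or $\mathbf V$ is fixed and the other is restricted only by $\mathbf K\succ0$.

Two joint problems remain open. We have not characterized all pairs $(p,q)$ when $\gamma$ is prescribed and $\mathbf V$ omits $k$ rows with $2\le k<m$. Nor have we characterized them when $\gamma$ is prescribed and $\mathbf V$ is only required to be positive semidefinite. The quadratic identity (4.9) shows that the first problem involves more than Horn's inequalities.
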